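\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\avgalpha}{\bar{\alpha}}

\title{A Short Proof of the Minimax Regret Bound\\for Online Learning with Feedback Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the $\mathcal{O}\bigl(\sqrt{\alpha T(1+\ln(K/\alpha))}\bigr)$ regret bound of Eldowa, Esposito, Cesari, and Cesa-Bianchi for $T$ rounds of online learning with strongly observable undirected feedback graphs on $K$ actions with independence number $\alpha$. Earlier proofs use a Tsallis regularizer, bound a variance term involving fractional powers, and then tune the exponent. We instead take exponential weights $w(i)$ and play action $i$ with probability $w(i)/(Z-\alpha w(i))$ in place of $w(i)/Z$. The usual potential argument goes through, but the lower bound on the potential gains $\ln\alpha$, which turns $\ln K$ into $\ln(K/\alpha)$. The only fact needed about the graph is the one behind the older $\sqrt{\alpha T\ln K}$ bound. The proof is self-contained, covers missing self-loops and time-varying graphs with unknown independence numbers, and improves the constant in each case.
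\end{abstract}

\section{Introduction}

In online learning with a feedback graph \cite{mannor2011}, playing one of $K$ actions reveals the losses of its neighbours. The complete graph gives prediction with expert advice, and the graph with only self-loops gives multiarmed bandits. On an undirected graph with self-loops and independence number $\alpha$, exponential weights have regret $\mathcal{O}(\sqrt{\alpha T\ln K})$ \cite{mannor2011,alon2017}. This misses the optimal bandit rate $\sqrt{KT}$ \cite{audibert2009}. The main theorem of Eldowa, Esposito, Cesari, and Cesa-Bianchi \cite{eldowa2023} closes the gap: on strongly observable undirected graphs, the learner can guarantee
\begin{equation}\label{eq:goal}
  R_T \le C\sqrt{\alpha T\bigl(2+\ln(K/\alpha)\bigr)}
\end{equation}
for an absolute constant $C$. By a lower bound of Chen, He, and Zhang \cite{chen2024}, which sharpens the one in \cite{eldowa2023}, this order is optimal for every pair $(K,\alpha)$. Our subject is the upper bound.

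The original proof analyzes follow the regularized leader with the $q$-Tsallis entropy ($q$-FTRL). It derives a local-norm inequality from the general theory of FTRL, bounds the resulting variance term by $\alpha^q$ through a new combinatorial lemma, and optimizes over $q$.

We replace these steps with one change to exponential weights: the probabilities $w(i)/Z$ become $w(i)/(Z-\alpha w(i))$. The textbook analysis compares the initial value $\ln K$ of the potential $\ln Z$ with the lower bound $\ln w(k)$, where $k$ is the best action. Our normalizer exceeds $\alpha w(k)$ by construction, so the same comparison costs only about $\ln(K/\alpha)$. In exchange, the variance term weights each action by $p(i)+\alpha p(i)^2$ instead of $p(i)$. With self-loops, the added part contributes at most $\alpha$, simply because each action is observed at least as often as it is played.

The table compares the resulting constants with those of the three upper bounds in \cite{eldowa2023}. In its last row, $\alpha$ is replaced by the average independence number $\avgalpha$, and both results have an additive $\log_2\avgalpha$.

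\begin{center}
\begin{tabular}{lcc}
\toprule
Setting & $C$ in \cite{eldowa2023} & $C$ here\\
\midrule
All self-loops (Theorem~\ref{thm:loops}) & $2\sqrt e$ & $2$\\
Strongly observable (Theorem~\ref{thm:main}) & $6\sqrt e$ & $2\sqrt3$\\
Strongly observable, unknown and varying $\alpha_t$ (Theorem~\ref{thm:adaptive}) & $\approx 79$ & $26$\\
\bottomrule
\end{tabular}
\end{center}

The first two bounds are stated in \cite{eldowa2023} for $q$-FTRL with specific parameters. Appendix~\ref{app:tsallis}, on which nothing else depends, shows that our argument also recovers those exact statements.

\subsection{Additional related work}

The other proofs of \eqref{eq:goal} that we know also use the Tsallis entropy, as do the analogous bounds for bandits with expert advice \cite{kale2014} and with sparse losses \cite{kwon2016}. Ito, Tsuchiya, and Honda \cite{ito2024} recover the rate for graphs with all self-loops as part of a best-of-both-worlds result, using the more convenient exponent $q=1-1/(2+2\ln(K/\alpha))$. For bandits with expert advice, Cesa-Bianchi, Eldowa, Esposito, and Olkhovskaya \cite{cesa2024} use Jensen's inequality to reduce the Tsallis variance to two sums, weighted by $p(i)$ and by $p(i)^2$. This is the earlier step closest to our argument, and it carries over to graphs. The shortest proof we can assemble from these works thus has four parts: the FTRL inequality, the interpolation between the two sums, the graph inequality of \cite{mannor2011}, and the choice of $q$. In ours, the first part is a direct computation with logarithms, and the second and fourth do not occur.

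Several ingredients are borrowed. Our sampling rule belongs to the family of implicitly normalized forecasters of Audibert and Bubeck \cite{audibert2009}; for the analysis of such rules through a convex potential, see \cite{audibert2014,abernethy2015}. It is the member associated with the classical Bose--Einstein entropy, which we have not seen applied to this problem. Lemma~\ref{lem:graph} is from Mannor and Shamir \cite[Lemma~3]{mannor2011}, and we prove it by the well-known random-order argument for the Caro--Wei bound \cite{alonspencer}. The idea of shifting the loss estimates when an action without a self-loop has probability above $1/2$ comes from Zimmert and Lattimore \cite{zimmert2019} and is also used in \cite{eldowa2023}. The restart scheme of Section~\ref{s:adaptive} follows \cite{alon2017,eldowa2023,cesa2024}.

\section{Problem Setting}

Let $V=\{1,\dots,K\}$ with $K\ge2$. Before play begins, an adversary fixes losses $\ell_1,\dots,\ell_T\in[0,1]^K$ and undirected graphs $G_1,\dots,G_T$ on $V$. We write $N_t(i)$ for the set of neighbours of $i$ in $G_t$, which contains $i$ exactly when $i$ has a self-loop, and we put $N_t[i]=N_t(i)\cup\{i\}$. In round $t$ the learner draws an action $I_t$. Only then is it shown $G_t$ and the losses $\ell_t(i)$ for $i\in N_t(I_t)$. Its regret is
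\[
  R_T=\max_{k\in V}\ \E\Biggl[\sum_{t=1}^T\bigl(\ell_t(I_t)-\ell_t(k)\bigr)\Biggr].
\]
Every $G_t$ is assumed to be \emph{strongly observable}: a vertex without a self-loop is adjacent to all other vertices. The independence number $\alpha_t$ is the largest size of a set in which no two distinct vertices are adjacent in $G_t$.

We write $\E_t$ for expectation given $I_1,\dots,I_{t-1}$, and $p(A)=\sum_{i\in A}p(i)$ for $A\subseteq V$. Finally, let
\[
  \Lambda(a)=2+\ln(K/a)\qquad\text{for } 0<a\le K.
\]

\section{Bose--Einstein Weights for Undirected Feedback Graphs}\label{s:main}

In this section the learner knows a number $\alpha\le K$ such that $\alpha_t\le\alpha$ for all $t$. We first treat graphs with all self-loops, and then remove that restriction by changing the loss estimates.

The learner runs Algorithm~\ref{alg:main}. The normalizer $Z_t$ exists and is unique, because $\sum_i w_t(i)/(Z-aw_t(i))$ decreases continuously from $\infty$ to $0$ on the interval $Z>a\max_i w_t(i)$. Setting $a=0$ would give ordinary exponential weights. The name refers to the form $ap_t(i)=1/(e^{x}-1)$, where $e^x=Z_t/(aw_t(i))$.

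\begin{algorithm}[ht]
\caption{Bose--Einstein weights}\label{alg:main}
\begin{algorithmic}
\State \textbf{input:} $a\in[1,K]$, $\eta>0$
\State \textbf{initialization:} $w_1(i)\gets1$ for all $i\in V$
\For{$t=1,\dots,T$}
  \State Set $p_t(i)\gets\dfrac{w_t(i)}{Z_t-aw_t(i)}$, where $Z_t>a\max_i w_t(i)$ is such that $\sum_i p_t(i)=1$
  \State Play $I_t\sim p_t$ and form an estimate $y_t\in[0,\infty)^K$ from the feedback \Comment{see \eqref{eq:standard} and \eqref{eq:exceptional}}
  \State Set $w_{t+1}(i)\gets w_t(i)\,e^{-\eta y_t(i)}$ for all $i\in V$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:potential}
For every $n\ge0$, all $y_1,\dots,y_n\in[0,\infty)^K$, and every $k\in V$, Algorithm~\ref{alg:main} satisfies
\[
  \sum_{t=1}^n\bigl(\langle p_t,y_t\rangle-y_t(k)\bigr)
  \le\frac{\Lambda(a)}{\eta}+\frac\eta2\sum_{t=1}^n\sum_{i\in V}\bigl(p_t(i)+ap_t(i)^2\bigr)\,y_t(i)^2 .
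\]
\end{lemma}

\begin{proof}
For $Z>a\max_i w_t(i)$, define
\[
  F_t(Z)=\ln Z-\frac1a\sum_{i}\ln\Bigl(1-\frac{aw_t(i)}{Z}\Bigr).
\]
Since $ZF_t'(Z)=1-\sum_i w_t(i)/(Z-aw_t(i))$, the function $F_t$ is minimized at $Z_t$. Our potential is $\Phi_t=F_t(Z_t)$. From $Z_1=K+a$ and $Z_{n+1}>aw_{n+1}(k)$ we get
\begin{align*}
  \Phi_1&=\ln(K+a)+\frac Ka\ln\Bigl(1+\frac aK\Bigr)\le\ln(2K)+1\le \ln K+2,\\
  \Phi_{n+1}&\ge\ln Z_{n+1}\ge\ln a-\eta\sum_{t=1}^n y_t(k).
\end{align*}
Weights never increase, so $Z_t$ lies in the domain of $F_{t+1}$. Writing $u_i=1-e^{-\eta y_t(i)}\ge0$, we have
\begin{align*}
  \Phi_t-\Phi_{t+1}
  &\ge F_t(Z_t)-F_{t+1}(Z_t)
  =\frac1a\sum_i\ln\frac{Z_t-aw_{t+1}(i)}{Z_t-aw_t(i)}
  =\frac1a\sum_i\ln\bigl(1+ap_t(i)u_i\bigr)\\
  &\ge\sum_i\Bigl(p_t(i)u_i-\frac a2\,p_t(i)^2u_i^2\Bigr)
  \ge\eta\langle p_t,y_t\rangle-\frac{\eta^2}2\sum_i\bigl(p_t(i)+ap_t(i)^2\bigr)\,y_t(i)^2 .
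\end{align*}
The second line uses $\ln(1+x)\ge x-x^2/2$ and then $x-x^2/2\le1-e^{-x}\le x$, all valid for $x\ge0$. Sum over $t$, insert the bounds on $\Phi_1$ and $\Phi_{n+1}$, and divide by $\eta$.
\end{proof}

Call the estimate $y_t$ \emph{unbiased up to a shift} if $\E_t[y_t(i)]-\ell_t(i)$ is the same for all $i$. The shift cancels in differences, so $\E_t[\langle p_t,y_t\rangle-y_t(k)]=\E_t[\ell_t(I_t)-\ell_t(k)]$. For such estimates, taking expectations in Lemma~\ref{lem:potential} gives
\begin{equation}\label{eq:regret}
  R_T\le\frac{\Lambda(a)}\eta+\frac\eta2\,\E\Biggl[\sum_{t=1}^T B_t\Biggr],
  \qquad\text{where}\quad
  B_t=\sum_i\bigl(p_t(i)+ap_t(i)^2\bigr)\,\E_t\bigl[y_t(i)^2\bigr].
\end{equation}
The independence number enters through the following known fact.

\begin{lemma}[\cite{mannor2011}]\label{lem:graph}
The quantity $v_t=\sum_{i\in V} p_t(i)/p_t(N_t[i])$ satisfies $1\le v_t\le\alpha_t$.
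\end{lemma}

\begin{proof}
The denominators are at most $1$, so $v_t\ge1$. Now draw an infinite i.i.d.\ sequence from $p_t$, and mark $i$ if the first draw that falls in $N_t[i]$ is $i$ itself. This has probability $p_t(i)/p_t(N_t[i])$, so $v_t$ is the expected number of marked vertices. Two distinct adjacent vertices cannot both be marked, as each would have to appear before the other. Hence at most $\alpha_t$ vertices are marked.
\end{proof}

Let $P_t(i)=p_t(N_t(i))>0$ be the probability of observing $\ell_t(i)$. The usual importance-weighted estimate is
\begin{equation}\label{eq:standard}
  y_t(i)=\frac{\ell_t(i)}{P_t(i)}\,\I\{I_t\in N_t(i)\},
  \qquad\text{for which}\quad
  \E_t[y_t(i)]=\ell_t(i),\quad \E_t\bigl[y_t(i)^2\bigr]\le\frac1{P_t(i)} .
\end{equation}

\begin{theorem}\label{thm:loops}
Suppose that every $G_t$ has all self-loops and $\alpha_t\le\alpha\le K$. With $a=\alpha$, $\eta=\sqrt{\Lambda(\alpha)/(\alpha T)}$, and the estimates \eqref{eq:standard}, Algorithm~\ref{alg:main} has regret
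$R_T\le2\sqrt{\alpha T(2+\ln(K/\alpha))}$.
\end{theorem}

\begin{proof}
Here $P_t(i)=p_t(N_t[i])\ge p_t(i)$, so
\[
  B_t\le\sum_i\frac{p_t(i)}{P_t(i)}+a\sum_i\frac{p_t(i)^2}{P_t(i)}\le v_t+a\le2\alpha .
\]
By \eqref{eq:regret}, $R_T\le\Lambda(\alpha)/\eta+\eta\alpha T=2\sqrt{\alpha T\Lambda(\alpha)}$.
\end{proof}

We now allow self-loops to be missing. Call round $t$ \emph{ordinary} if $P_t(i)\ge p_t(i)$ still holds for all $i$. In ordinary rounds we keep the estimate \eqref{eq:standard}. In any other round, called \emph{exceptional}, some action $j$ has $P_t(j)<p_t(j)$. This action has no self-loop, so it is adjacent to all the others. With $r=p_t(j)$ we get $P_t(j)=1-r$, and therefore $1/2<r<1$; in particular $j$ is unique. Playing $j$ reveals every other loss, and playing anything else reveals $\ell_t(j)$. In an exceptional round the learner can thus compute
\begin{equation}\label{eq:exceptional}
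  y_t(j)=1,\qquad
  y_t(i)=
  \begin{cases}
    \ell_t(i)/r & \text{if } I_t=j,\\[2pt]
    (1-\ell_t(j))/(1-r) & \text{if } I_t\ne j,
  \end{cases}
  \qquad\text{for } i\ne j.
\end{equation}

\begin{lemma}\label{lem:variance}
The estimates given by \eqref{eq:standard} in ordinary rounds and by \eqref{eq:exceptional} in exceptional rounds are nonnegative, are unbiased up to a shift, and satisfy $B_t\le3(v_t+a)$.
\end{lemma}

\begin{proof}
Nonnegativity is clear, and the type of round $t$ does not depend on $I_t$. In an ordinary round the estimate is unbiased and $p_t(N_t[i])\le P_t(i)+p_t(i)\le2P_t(i)$. Hence
\begin{equation}\label{eq:ordinary}
  \sum_i\frac{p_t(i)}{P_t(i)}\le2v_t
  \qquad\text{and}\qquad
  \sum_i\frac{p_t(i)^2}{P_t(i)}\le1,
\end{equation}
so $B_t\le2v_t+a$. In an exceptional round, $\E_t[y_t(i)]=\ell_t(i)+1-\ell_t(j)$ for every $i$, including $j$. The actions $i\ne j$ have total probability $1-r$ and satisfy $\E_t[y_t(i)^2]\le\frac1r+\frac1{1-r}\le\frac2{1-r}$. Thus $\sum_i p_t(i)\,\E_t[y_t(i)^2]\le r+2\le3$, and $B_t\le3(1+a)\le3(v_t+a)$.
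\end{proof}

\begin{theorem}\label{thm:main}
Suppose that every $G_t$ is strongly observable and undirected, with $\alpha_t\le\alpha\le K$. With $a=\alpha$, $\eta=\sqrt{\Lambda(\alpha)/(3\alpha T)}$, and the estimates of Lemma~\ref{lem:variance}, Algorithm~\ref{alg:main} has regret
\[
  R_T\le2\sqrt{3\alpha T\bigl(2+\ln(K/\alpha)\bigr)} .
\]
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:graph} and~\ref{lem:variance} give $B_t\le6\alpha$. By \eqref{eq:regret}, $R_T\le\Lambda(\alpha)/\eta+3\eta\alpha T=2\sqrt{3\alpha T\Lambda(\alpha)}$.
\end{proof}

\section{Adapting to Unknown Independence Numbers}\label{s:adaptive}

Suppose now that the learner knows only $K$ and $T$, and let $\avgalpha=\frac1T\sum_{t=1}^T\alpha_t$. The bound of Lemma~\ref{lem:variance} is linear in $v_t$, which the learner can compute at the end of round $t$. It is therefore enough to double $a$ whenever the running sum of the $v_t$ shows that $a$ is too small.

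\begin{algorithm}[ht]
\caption{Bose--Einstein weights with restarts}\label{alg:restart}
\begin{algorithmic}
\State \textbf{input:} horizon $T$
\For{$a=1,2,4,\dots$, until $T$ rounds have been played in total}
  \State Start a new copy of Algorithm~\ref{alg:main} with $a$, $\eta_a=\sqrt{\Lambda(a)/(3aT)}$, and the estimates of Lemma~\ref{lem:variance}
  \State Stop the copy as soon as the sum of $v_t$ over the rounds it has played exceeds $2aT$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:adaptive}
On every sequence of strongly observable undirected graphs, Algorithm~\ref{alg:restart} has regret
\[
  R_T\le26\sqrt{\sum_{t=1}^T\alpha_t\Bigl(2+\ln\frac K{\avgalpha}\Bigr)}+\log_2\avgalpha .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:graph}, copy $a$ can exceed its threshold only if $2a<\avgalpha$. So every value of $a$ used is at most $\avgalpha\le K$, and a threshold is exceeded in at most $\log_2\avgalpha$ rounds. Each of those rounds adds at most $1$ to the regret.

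Fix a power of two $a\le\avgalpha$, and let $\calT_a$ be the possibly empty set of remaining rounds played by copy $a$. These form an initial segment of that copy's run, so Lemma~\ref{lem:potential} applies to them for every realization. Moreover, $\sum_{t\in\calT_a}B_t\le3\sum_{t\in\calT_a}(v_t+a)\le9aT$. The event $\{t\in\calT_a\}$ is determined by $v_1,\dots,v_t$, and hence by $I_1,\dots,I_{t-1}$, because the graphs are fixed in advance. We may therefore take conditional expectations term by term, as in \eqref{eq:regret}, and obtain for every $k\in V$
\[
  \E\Biggl[\sum_{t\in\calT_a}\bigl(\ell_t(I_t)-\ell_t(k)\bigr)\Biggr]
  \le\frac{\Lambda(a)}{\eta_a}+\frac92\,\eta_a aT=\frac52\sqrt{3T}\,g(a),
  \qquad\text{where } g(a)=\sqrt{a\Lambda(a)} .
\]
On $(0,K]$ we have $(g^2)'=\Lambda-1>0$ and
\[
  \frac{g(a/2)^2}{g(a)^2}=\frac12+\frac{\ln2}{2\Lambda(a)}\le\frac12+\frac{\ln 2}{4}<\Bigl(\frac56\Bigr)^2 .
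\]
By comparison with a geometric series, the sum of $g(a)$ over the powers of two $a\le\avgalpha$ is at most $6g(\avgalpha)$. The theorem follows since $15\sqrt3<26$.
\end{proof}

\section{Conclusions and Future Work}

The optimal dependence on $K$ and $\alpha$ for undirected feedback graphs needs no more graph theory than the $\sqrt{\alpha T\ln K}$ bound does. The whole improvement comes from keeping the normalizer of exponential weights above $\alpha$ times the largest weight. Two questions raised in \cite{eldowa2023} are not addressed by this argument. One is whether $\sqrt{\sum_t\alpha_t(1+\ln(K/\alpha_t))}$ is attainable for time-varying graphs. The other concerns directed graphs, where Lemma~\ref{lem:potential} still applies but Lemma~\ref{lem:graph} fails.

\appendix

\section{Recovering the Guarantees for \texorpdfstring{$q$}{q}-FTRL}\label{app:tsallis}

The algorithm of \cite{eldowa2023} draws $I_t$ from the distribution $p_t$ minimizing
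$\eta\sum_{\tau<t}\langle\hat\ell_\tau,p\rangle-\frac1{1-q}\sum_i p(i)^q$.
Its estimate $\hat\ell_t$ is given by \eqref{eq:standard}, except that in an exceptional round $\hat\ell_t(j)=1-z_t$, where $z_t=(1-\ell_t(j))\,\I\{I_t\ne j\}/(1-r)$.

\begin{proposition}[Theorems 1 and 2 of \cite{eldowa2023}]
Suppose that $\alpha_t\le\alpha\le K$ for all $t$. Let $c=9$, or let $c=1$ if every $G_t$ has all self-loops. Put $\lambda=\ln(K/\alpha)$ and $s=\sqrt{\lambda^2+4}$. Then $q$-FTRL with
\[
  q=\frac12\Bigl(1+\frac\lambda{s+2}\Bigr)
  \qquad\text{and}\qquad
  \eta=\sqrt{\frac{2qK^{1-q}}{cT(1-q)\alpha^q}}
\]
has regret $R_T\le2\sqrt{ce\,\alpha T(2+\lambda)}$.
\end{proposition}

\begin{proof}
Set $z_t=0$ in ordinary rounds, and let $y_t(i)=\hat\ell_t(i)+z_t$. These estimates are nonnegative, are unbiased up to a shift, and produce the same distributions $p_t$. We claim that
\begin{equation}\label{eq:twosums}
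  \sum_i p_t(i)\,\E_t\bigl[y_t(i)^2\bigr]\le c\alpha
  \qquad\text{and}\qquad
  \sum_i p_t(i)^2\,\E_t\bigl[y_t(i)^2\bigr]\le c .
\end{equation}
With all self-loops this is the computation in Theorem~\ref{thm:loops}, and in other ordinary rounds it follows from \eqref{eq:ordinary} and Lemma~\ref{lem:graph}. These steps hold for any $p_t$ with full support. In an exceptional round, $y_t(j)=1$, and each $i\ne j$ has $P_t(i)\ge r$, so that $\E_t[y_t(i)^2]\le2\E_t[\hat\ell_t(i)^2]+2\E_t[z_t^2]\le\frac2r+\frac2{1-r}\le\frac4{1-r}$. Both sums are then at most $5$, which proves the claim.

We now repeat the proof of Lemma~\ref{lem:potential} with another potential. For $x>0$ let $\phi(x)=\bigl(\frac{1-q}q\,x\bigr)^{-1/(1-q)}$ and $f=\phi^q$. Then $f'=-\phi$, and $f''=\phi^{2-q}/q$ is decreasing. With $X_t=\eta\sum_{\tau<t}y_\tau$, define
\[
  F_t(\mu)=\mu+\sum_i f\bigl(X_t(i)+\mu\bigr)\qquad\text{for }\mu>-\min_i X_t(i).
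\]
At the minimizer $\mu_t$ of $F_t$, the positive numbers $\phi(X_t(i)+\mu_t)$ sum to $1$. They satisfy the Lagrange conditions of the strictly convex problem defining $p_t$, so they equal $p_t(i)$. The potential $\Phi_t=F_t(\mu_t)$ has $\Phi_1=K^{1-q}/(1-q)$ and $\Phi_{T+1}\ge\mu_{T+1}\ge-X_{T+1}(k)$ for every $k$. By Taylor's theorem,
\[
  \Phi_t-\Phi_{t+1}\ge F_t(\mu_t)-F_{t+1}(\mu_t)\ge\eta\langle p_t,y_t\rangle-\frac{\eta^2}{2q}\sum_i p_t(i)^{2-q}\,y_t(i)^2 .
\]
The weighted AM--GM inequality gives $x^{2-q}\le\alpha^q\bigl(qx/\alpha+(1-q)x^2\bigr)$ for $x\ge0$. By \eqref{eq:twosums}, the last sum thus has conditional expectation at most $c\alpha^q$. Summing over $t$ and taking expectations yields
\[
  R_T\le\frac{K^{1-q}}{(1-q)\eta}+\frac{c\,\eta\,\alpha^qT}{2q}=\sqrt{\frac{2c\,\alpha T\,e^{(1-q)\lambda}}{q(1-q)}} .
\]
Finally, $\lambda^2=s^2-4$ gives $(1-q)\lambda=(\lambda-s+2)/2\le1$ and $1/(q(1-q))=s+2\le2(2+\lambda)$.
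\end{proof}

\end{document}
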